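# ON THE EXISTENCE OF THE MOMENT ESTIMATOR OF A POPULATION SPECTRAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Summary

The estimator of Bai, Chen & Yao (2010) fits a population spectrum with $k$ atoms by matching $2k-1$ spectral moments of a sample covariance matrix. Its equations need not have a solution with positive weights and non-negative atoms, and we ask for which $k$ they do. Let the dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,\infty)$. We prove that the largest such $k$, maximized over all data sets, is asymptotic to $\{\tau(c)n\}^{1/3}$ for an explicit constant $\tau(c)$. The proof also shows that Bernstein's lower bound on the number of nodes of an equal-weight quadrature is asymptotically attained for the semicircle law. For real Gaussian data whose population spectrum has $k_0$ fixed positive atoms, the probability that the estimator of order $k_0+r$ exists has a positive limit as $n\to\infty$. We show that this limit equals $\exp\{-(2\mathcal I+o(1))r^2\}$ as $r\to\infty$, where $\mathcal I$ is an explicit Green energy.

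*Key words:* Chebyshev-type quadrature; Hankel matrices; Marčenko–Pastur distribution; method of moments; model order; sample covariance matrices.

## 1. Introduction

Consider observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, arranged as the columns of a matrix $\mathbf X$, with sample covariance matrix $\mathbf S_n=n^{-1}\mathbf X\mathbf X^\top$. Write $c_n=p/n$, and let $\nu_n$ be the empirical spectral distribution of the $n\times n$ companion matrix $n^{-1}\mathbf X^\top\mathbf X$. In the usual high-dimensional models, $\nu_n$ is close to a generalized Marčenko–Pastur distribution $F_{c_n,H}$, where $H$ is the population spectral distribution (PSD).

Methods for recovering $H$ were proposed by El Karoui (2008) and Raj Rao *et al.* (2008). Bai, Chen & Yao (2010) look for a distribution $\hat H=\sum_{j=1}^k t_j\delta_{a_j}$, with distinct $a_j\ge0$ and with $t_j>0$, such that

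$$\int x^j\,dF_{c_n,\hat H}(x)=\int x^j\,d\nu_n(x),\qquad j=1,\dots,2k-1. \tag{1}$$

We call the order $k$ *admissible* if such an $\hat H$ exists. Bai, Chen & Yao prove that the true order is eventually admissible. To select an unknown order, they compare the estimates of all orders up to an increasing bound $J_n$, taking their existence for granted. Which orders are in fact admissible?

We answer this question in two settings.

(i) For arbitrary data, the $\min(n,p)$ non-zero eigenvalues are free parameters. Counting equations suggests that orders up to $\min(n,p)/2$ can be admissible. We prove that, when $c_n\to c\in(0,\infty)$, the largest order that is admissible for some data set is asymptotic to $\{\tau(c)n\}^{1/3}$, where

$$\tau(c)=\begin{cases}\dfrac{\pi^2}{4}\,c^{1/4}(1+\sqrt c), & c\le1,\\[2mm] \dfrac{2\pi^2c}{(1+\sqrt c)^2}, & c\ge1.\end{cases} \tag{2}$$

(ii) For real Gaussian data with a PSD of finite order $k_0$, we prove that the order $k_0+r$ is admissible with a positive limiting probability. We then find the exact exponential rate at which this limit decays in $r^2$.

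Later work on PSD estimation treats order selection (Chen, Delyon & Yao 2011), local moments (Li & Yao 2014), tests of the order (Qin & Li 2016), approximate moment matching (Kong & Valiant 2017) and direct inversion of the Marčenko–Pastur equation (Deitmar 2025). That estimated moments may fail to be moments of any distribution is familiar from ordinary mixtures (Lindsay 1989). We know of no earlier result of type (i) or (ii).

The work closest to (i) lies in approximation theory. Equation (1) says that the sample eigenvalues form an equal-weight, or Chebyshev-type, quadrature for $F_{c_n,\hat H}$. Bernstein (1937) showed that the common weight of such a quadrature cannot exceed the extreme weights of the Gauss quadrature of the same degree. For a fixed measure, the minimal number of nodes is known up to constant factors for Jacobi weights (Kuijlaars 1995; Kane 2015) and for doubling weights (Gilboa & Peled 2017). It is of order $k^3$ when the density has square-root edges.

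Two things are needed beyond these results. First, our measure depends on the data, and may have arbitrarily many bands, cusps and small outlying components. We control all such measures by a sharp one-sided bound on a derivative of order one half. Second, we need the exact constant in the quadrature problem. We show that Bernstein's bound is asymptotically attained for smooth densities with square-root edges, which appears to be new even for the semicircle law.

Section 2 collects facts about $F_{c,H}$. Sections 3 and 4 treat (i) and (ii), respectively, and Section 5 concludes. The letter $C$ denotes positive constants that may change from line to line.

## 2. Marčenko–Pastur distributions and admissible orders

We use two assumptions, the second only in Section 4.

**Assumption (a).** As $n\to\infty$, $c_n=p/n\to c\in(0,\infty)$.

**Assumption (b).** The $\mathbf x_i$ are independent real $N(0,\Sigma_p)$ vectors. The spectral distribution $H_p$ of $\Sigma_p$ is carried by $k_0$ fixed distinct points $a_1,\dots,a_{k_0}>0$, and converges to a distribution $H$ that charges each of them.

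Let $H$ be a distribution on $[0,\infty)$ with moments $\beta_j$, and suppose $\beta_2<\infty$. For $c>0$ put

$$Z(u)=u+c\beta_1+c\int\frac{t^2}{u-t}\,dH(t),\qquad \psi(u)=c\int\frac{t^2}{|u-t|^2}\,dH(t).$$

The distribution $F_{c,H}$ on $[0,\infty)$ is characterized by the equation $Z(u(z))=z$, where $1/u(z)=\int(z-x)^{-1}dF_{c,H}(x)$. The following lemma is known (Biane 1997; see also Silverstein & Choi 1995).

**Lemma 1.** *The function $u$ maps the upper half-plane $\mathbb C^+$ conformally onto $\{u\in\mathbb C^+:\psi(u)<1\}$, with inverse $Z$. It extends continuously to $\mathbb C^+\cup\mathbb R$.*

By the Cauchy–Schwarz inequality,

$$\left|\frac{Z(u_1)-Z(u_2)}{u_1-u_2}-1\right|\le\sqrt{\psi(u_1)\psi(u_2)}. \tag{3}$$

Thus $Z$ is 2-Lipschitz on $\{\psi\le1\}$. Also $|Z'(u(z))-1|<1$, so that

$$\Re\,u'(z)>\tfrac12,\qquad z\in\mathbb C^+. \tag{4}$$

On the negative axis, $Z$ is concave and $Z'=1-\psi$. On the half-line where $\psi<1$, the inverse of $Z$ continues $u$ with real non-zero values. The image of this half-line therefore misses the support of $F_{c,H}$, and hence

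$$Z(-v)\le\min\operatorname{supp}F_{c,H},\qquad v>0. \tag{5}$$

Every compactly supported distribution $\mu$ has a Nevanlinna representation

$$\left\{\int\frac{d\mu(x)}{z-x}\right\}^{-1}=z-\int x\,d\mu(x)-\int\frac{d\mu^\circ(x)}{z-x}.$$

The positive measure $\mu^\circ$ is carried by the convex hull of the support of $\mu$, and its mass is the variance of $\mu$. The moments of $\mu$ up to order $j$ determine those of $\mu^\circ$ up to order $j-2$. For $\mu=F_{c,H}$, the measure $\mu^\circ$ has the continuous density $\Im u/\pi$, and $d\mu=|u|^{-2}d\mu^\circ$ wherever $u\ne0$.

The mean, variance and third central moment of $F_{c,H}$ are $c\beta_1$, $c\beta_2$ and $c\beta_3$. Its $j$th moment is $c\beta_j$ plus a polynomial in $c\beta_1,\dots,c\beta_{j-1}$ (Bai, Chen & Yao 2010, lemma 1). Inverting this triangular system at the moments of $\nu_n$, with $c=c_n$, gives numbers $\hat\beta_1,\hat\beta_2,\dots$, and we put $\hat\beta_0=1$. Equation (1) says that $\hat H$ has moments $\hat\beta_0,\dots,\hat\beta_{2k-1}$.

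By the theory of Gauss quadrature (Karlin & Studden 1966), the following statements are equivalent:

- the order $k$ is admissible;
- some distribution on $[0,\infty)$ with at least $k$ support points has moments $\hat\beta_0,\dots,\hat\beta_{2k-1}$;
- the matrix $(\hat\beta_{i+j})_{0\le i,j<k}$ is positive definite and $(\hat\beta_{i+j+1})_{0\le i,j<k}$ is positive semidefinite.

The admissible orders therefore form an interval $\{1,\dots,\hat K_n\}$. Testing (1) against $x\prod(x-\lambda_i)^2$, where the product is over the non-zero eigenvalues, gives $\hat K_n\le\min(n,p)$.

## 3. The largest admissible order

Let $K_{n,p}$ be the maximum of $\hat K_n$ over all $p\times n$ data matrices. Our main result determines its asymptotic behaviour.

**Theorem 1.** *Under Assumption (a), $K_{n,p}^3/n\to\tau(c)$, with $\tau(c)$ as in (2).*

The upper bound rests on Proposition 1 and the lower bound on Proposition 2.

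**Proposition 1.** *Let $H$ have compact support, let $\rho=F_{c,H}^\circ$, and let $\kappa=c\beta_2$ be the mass of $\rho$. For $d>0$ put*

$$\Phi(e)=\int_{x>e}\frac{(x-e+d)^{3/2}}{(x-e)^{1/2}}\,d\rho(x).$$

*Then $\Phi(e)-\Phi(e')\le(\kappa+3d^2/16)(e'-e)$ whenever $e<e'$.*

**Proposition 2.** *Let $v_n\to v$ in $C^\infty[-1,1]$, where $v>0$. Suppose that $M_n=n\int_{-1}^1v_n(x)\sqrt{1-x^2}\,dx$ is an integer, and that $k=k_n$ satisfies*

$$\limsup k^3/n<\pi^3\min\{v(-1),v(1)\}.$$

*Then, for large $n$, there are points $x_1,\dots,x_{M_n}\in[-1,1]$, not necessarily distinct, such that*

$$\sum_i f(x_i)=n\int_{-1}^1f(x)v_n(x)\sqrt{1-x^2}\,dx \tag{6}$$

*for every polynomial $f$ of degree at most $2k-1$.*

For the semicircle law, $v=2/\pi$, and the extreme Gauss weight is $\frac2{k+1}\sin^2\frac\pi{k+1}$. Bernstein's bound and Proposition 2 give the following.

**Corollary 1.** *The least number of nodes, counted with multiplicity, in an equal-weight quadrature of degree $2k-1$ for the semicircle law is asymptotic to $k^3/(2\pi^2)$.*

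### 3.1. Proofs of the propositions

**Proof of Proposition 1.** The function $\Theta(z)=z(1+d/z)^{3/2}$ is holomorphic off $[-d,0]$. Stieltjes inversion gives

$$\Theta(z)=z+\frac{3d}2+\int_{-d}^0\frac{b(s)}{z-s}\,ds,\qquad b(s)=\frac{(s+d)^{3/2}}{\pi|s|^{1/2}},\qquad \int_{-d}^0 b(s)\,ds=\frac{3d^2}8.$$

By (4), $\Re\int(z-x)^{-2}d\rho(x)=\Re u'(z)-1\ge-1/2$ for non-real $z$. Hence, for $\varepsilon>0$,

$$-\frac{\partial}{\partial e}\int\Re\,\Theta(x-e+i\varepsilon)\,d\rho(x)\le\kappa+\frac{3d^2}{16}.$$

Integrate from $e$ to $e'$ and let $\varepsilon\to0$, which is permitted because $\rho$ has a bounded density with compact support. The function $\Re\,\Theta(y+i0)$ equals $(y+d)^{3/2}y^{-1/2}$ for $y>0$, and this part produces $\Phi(e)-\Phi(e')$. The remaining part, $-|y+d|^{3/2}|y|^{-1/2}1_{\{y<-d\}}$, is non-decreasing in $y$. Its contribution to the left side is therefore non-negative and may be dropped. □

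The idea behind Proposition 2 is that, at a square-root edge, successive Gauss weights are asymptotically in the ratios $1:4:9:\cdots$. If the first node carries one point, then the next ones also carry whole numbers of points. Rounding errors arise only at heavy nodes, and can be removed by splitting those nodes. Node splitting goes back to Bernstein and Kuijlaars, and topological existence arguments for quadratures were used by Bondarenko, Radchenko & Viazovska (2013) and Kane (2015).

**Proof of Proposition 2.** Write $Q(\varphi)=f(\cos\varphi)$, and denote the right side of (6) by $I_n(Q)$.

*Step 1: a quadrature with nearly integer weights at the edges.* Choose a smooth, even, $2\pi$-periodic function $d$ with $d(0)^3=\pi^3v(1)$ and $d(\pi)^3=\pi^3v(-1)$, all of whose values lie between $d(0)$ and $d(\pi)$. Let $\bar d$ be its mean, and let $G$ be the inverse of $\varphi\mapsto\bar d^{-1}\int_0^\varphi d(s)\,ds$. Increasing $k$ if necessary, we assume that $k=\lfloor n^{1/3}\min d/(1+2\varepsilon)\rfloor$ for a fixed $\varepsilon\in(0,1)$. Put

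$$N=\lfloor\bar d\,n^{1/3}\rfloor,\qquad \varphi_j=G(j\pi/N),\qquad G_j=G'(j\pi/N).$$

For large $n$ we have $N/G'\ge(1+\varepsilon)k$ everywhere.

Let $T$ be an even trigonometric polynomial of degree at most $(2+\varepsilon)k$. Let $b$ be even, $2\pi$-periodic and bounded in $C^\infty$, and suppose that $Tb$ vanishes at $0$ and $\pi$. Then, for every fixed $M$,

$$\frac\pi N\sum_{j=1}^{N-1}G_j\,T(\varphi_j)b(\varphi_j)=\int_0^\pi Tb\,d\varphi+O(k^{-M}\|T\|_\infty). \tag{7}$$

Indeed, Poisson summation expresses the error through integrals with phases $mG(s)-2Nls$, where $|m|\le(2+\varepsilon)k$ and $l\ne0$. Their derivatives are at least $|l|k/C$ in modulus, so repeated integration by parts proves (7).

In particular, $I_n(Q)=\sum_jW_jQ(\varphi_j)+O(k^{-M}\|Q\|_\infty)$, where

$$W_j=\frac{n\pi}{N}\,G_j\,v_n(\cos\varphi_j)\sin^2\varphi_j.$$

By the choice of $d$, both $W_j$ and $W_{N-j}$ tend to $j^2$ for fixed $j$. Also $\sum_jW_j=M_n+o(1)$.

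Define integers $m_j$ by rounding the partial sums of the $W_j$ to the nearest integer, and let $R_j=\sum_{i\le j}(m_i-W_i)$. Then $|R_j|\le1/2$, and $R_j,R_{N-j}\to0$ for fixed $j$. For large $n$ we have $\sum_j m_j=M_n$ and $m_1=m_{N-1}=1$, all the other $m_j$ are at least 2, and $m_j\ge(1+k^2\sin^2\varphi_j)/C$.

Let $J\ge1$ be a large constant, to be chosen last, and put

$$w_j=\left(\frac{1+k^2\sin^2\varphi_j}{J^2+k^2\sin^2\varphi_j}\right)^2\in[J^{-4},1].$$

In the rest of this proof, $C$ does not depend on $J$, and $n$ is large in terms of $J$. The preceding facts give

$$|R_j|\le2w_j,\qquad w_j/m_j\le C/J^2,\qquad w_i/w_j\le C(1+|i-j|)^4. \tag{8}$$

For the first inequality, note that $w_j\ge1/4$ except at boundedly many indices near the two ends, where $R_j\to0$.

*Step 2: a sampling inequality.* Every trigonometric polynomial $T$ of degree at most $(2+\varepsilon)k$ satisfies

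$$\|T\|_\infty\le C\max_{2\le j\le N-2,\ \pm}\{|T(\pm\varphi_j)|+|T'(\pm\varphi_j)|/k\}. \tag{9}$$

We use the compactness argument of Beurling (1989). If (9) failed, we could normalize a sequence of counterexamples and rescale by $k$ around their maxima. A subsequence would converge to a non-zero entire function of exponential type at most $2+\varepsilon$, bounded on $\mathbb R$. This function would have double zeros at all but at most three points of an arithmetic progression with step at most $\pi/(1+\varepsilon)$. But Jensen's formula bounds the density of its zeros by $(2+\varepsilon)/\pi$, a contradiction.

Let $V$ be the space of real even trigonometric polynomials of degree at most $2k-1$, modulo constants, with the norm

$$\|Q\|=\sum_{j=2}^{N-2}w_j\{|Q'(\varphi_j)|/k+|Q''(\varphi_j)|/k^2\}.$$

Put $l=\lfloor\varepsilon k/4\rfloor$. For $\varphi\in[0,\pi]$, apply (9) to

$$T(s)=Q'(s)\left\{\frac{\sin(l(s-\varphi)/2)}{l\sin((s-\varphi)/2)}\right\}^6,$$

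and bound $T'$ and $T''$ by Bernstein's inequality for derivatives. This gives

$$\sum_{r=1}^3\frac{|Q^{(r)}(\varphi)|}{k^r}\le C\sum_{j=2}^{N-2}\frac{|Q'(\varphi_j)|/k+|Q''(\varphi_j)|/k^2}{(1+k|\varphi-\varphi_j|)^6}.$$

By the last inequality in (8),

$$\sum_{j=1}^{N-1}w_j\sup_{|\varphi-\varphi_j|\le\pi/k}\ \sum_{r=1}^3\frac{|Q^{(r)}(\varphi)|}{k^r}\le C\|Q\|. \tag{10}$$

In particular, the oscillation of $Q$ is at most $CJ^4\|Q\|$.

The functional $\Lambda_0(Q)=\sum_jm_jQ(\varphi_j)-I_n(Q)$ vanishes on constants. Normalizing $Q(\varphi_{N-1})=0$ and summing by parts, we get

$$\Lambda_0(Q)=\sum_{j=1}^{N-2}R_j\{Q(\varphi_j)-Q(\varphi_{j+1})\}+o(1)\|Q\|.$$

By (8) and (10), the dual norm of $\Lambda_0$ is at most a constant $C_0$ independent of $J$.

*Step 3: making the second-order coefficients positive.* Splitting a node can only add a non-negative multiple of $Q''$. We therefore need a negligible functional in which $Q''$ has positive coefficients. With $T_l$ the Chebyshev polynomial, put

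$$\chi(\varphi)=k^4\sin^2\varphi\,(\cos\varphi_1-\cos\varphi)(\cos\varphi-\cos\varphi_{N-1})\left\{\frac{1-T_l(1-2\sin^2\varphi)/T_l(1+2J^2/k^2)}{J^2+k^2\sin^2\varphi}\right\}^2.$$

The denominator divides the numerator as a polynomial in $\sin^2\varphi$. Thus $\chi$ is an even trigonometric polynomial of degree at most $\varepsilon k$. For large $J$, the numerator in braces lies in $[1/2,3/2]$. Consequently:

- $\chi$ vanishes at $0$, $\varphi_1$, $\varphi_{N-1}$ and $\pi$;
- $w_j/C\le\chi(\varphi_j)\le Cw_j$ for $2\le j\le N-2$;
- $|\chi'(\varphi_j)|\le Ckw_j$ for $1\le j\le N-1$.

Since $\int_0^\pi(\chi Q')'\,d\varphi=0$, formula (7) shows that

$$\mathcal N(Q)=k^{-2}\sum_{j=1}^{N-1}G_j\,(\chi Q')'(\varphi_j)$$

has dual norm $o(1)$.

Let $\mathcal B$ be the closed ball of radius $C_0+1$ in the dual of $V$. By the Hahn–Banach theorem, each $\Lambda\in\mathcal B$ is a combination of the functionals $w_jQ'(\varphi_j)/k$ and $w_jQ''(\varphi_j)/k^2$, $2\le j\le N-2$, with coefficients bounded by $C_0+1$. The coefficients can be chosen continuously in $\Lambda$, because a linear map of one polytope onto another has a piecewise linear right inverse. For a sufficiently large $C_1$ independent of $J$, we obtain

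$$(\Lambda+C_1\mathcal N)(Q)=\sum_{j=1}^{N-1}w_j\{A_jQ'(\varphi_j)/k+B_jQ''(\varphi_j)/k^2\}.$$

Here $A_j$ and $B_j$ are continuous in $\Lambda$, with $|A_j|\le C$, $0\le B_j\le C$ and $B_1=B_{N-1}=0$.

*Step 4: splitting the nodes.* Replace $\varphi_j$ by the $m_j$ points $\varphi_{ji}=\varphi_j+\delta_{ji}/k$, where

$$\delta_{ji}=\frac{w_jA_j}{m_j}+\sigma_{ji}\left(\frac{w_jB_j}{\lfloor m_j/2\rfloor}\right)^{1/2}.$$

The $\sigma_{ji}$ take each of the values $+1$ and $-1$ exactly $\lfloor m_j/2\rfloor$ times, and any remaining one is zero. The second term is omitted when $m_j=1$. By (8),

$$|\delta_{ji}|\le C/J,\qquad \sum_i\delta_{ji}=w_jA_j,\qquad \tfrac12\sum_i\delta_{ji}^2=w_jB_j+O(w_j/J^2).$$

Let $\mathcal E_\Lambda(Q)=\sum_{j,i}Q(\varphi_{ji})-I_n(Q)$, which vanishes on constants. By Taylor's formula and (10), the dual norm of $\mathcal E_\Lambda-\Lambda-\Lambda_0$ is at most $C/J+o(1)$, uniformly on $\mathcal B$. Choose $J$ so that this is eventually less than 1.

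Then $\Lambda\mapsto\Lambda-\mathcal E_\Lambda$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal E_\Lambda=0$. The corresponding points $\cos\varphi_{ji}$ satisfy (6). □

### 3.2. Proof of Theorem 1: the upper bound

Take a sequence of data sets with admissible orders $k\to\infty$ and estimates $\hat H_n$, and put $\mu_n=F_{c_n,\hat H_n}$. We pass to subsequences freely, and assume that $k^3/n$ has a limit $\tau\in[0,\infty]$. We must show that $\tau\le\tau(c)$.

Let $\lambda_1$ be the largest sample eigenvalue. It exceeds $\min\operatorname{supp}\mu_n$, because $\mu_n$ is non-degenerate and has the same mean as $\nu_n$. Rescale the data so that

$$\lambda_1-\min\operatorname{supp}\mu_n=1.$$

We work in the coordinate $y=(x-\lambda_1)/\eta$, where $\eta=\pi^2/(4k^2)$.

*Step 1: a test polynomial.* Put $\phi_j=j\pi/(2k-1)$ and

$$y_j=\frac{\sin^2\phi_j-\sin^2\phi_1}{\eta\cos^2\phi_1},\qquad \ell_k(y)=\prod_{j=2}^{k-1}\Big(1+\frac y{y_j}\Big),\qquad f_k(y)=\Big(1-\frac{3y}2\Big)\ell_k(y)^2.$$

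For $j\ge2$ we have $y_j\to j^2-1$ and $y_j\ge j^2/C$. Hence $f_k$ converges locally uniformly to

$$f(y)=\Big(1-\frac{3y}2\Big)\ell(y)^2,\qquad \ell(y)=\prod_{j\ge2}\Big(1+\frac y{j^2-1}\Big),\qquad \ell(1-t^2)=\frac{2\sin\pi t}{\pi t(1-t^2)}.$$

Under the substitution $1+\eta y=\cos^2\phi/\cos^2\phi_1$, comparison of zeros gives

$$y\,\ell_k(y)=b_k\,\frac{\sin((2k-1)\phi)}{(2k-1)\sin\phi}.$$

Evaluation at $\phi=0$ shows that $b_k\to2$. It follows that

$$|f_k(y)|\le\frac C{(1+|y|)^2}\quad(-1/\eta\le y\le1),\qquad f_k(y)\le-\frac{y^3}C\quad(y\ge1). \tag{11}$$

The polynomial $f_k$ has degree $2k-3$, is non-negative for $y\le0$, and equals 1 at $y=0$. Both $\nu_n$ and $\nu_n^\circ$ are carried by $\{y\le0\}$, and $\nu_n$ has mass at least $1/n$ at $y=0$. Thus (1) implies

$$\int f_k\,d\mu_n\ge\frac1n,\qquad \int f_k\,d\mu_n^\circ\ge0. \tag{12}$$

*Step 2: the macroscopic limit.* By (11) and (12), $\int_{y\ge1}y^3\,d\mu_n\le C$. The third central moments of $\mu_n$ are therefore bounded. So are the third moments of $\hat H_n$, the means of $\mu_n$, and $\lambda_1$. We may assume that $\hat H_n\to H$ weakly, with convergence of the first two moments, and that $\lambda_1\to\lambda\ge1$. Let $Z$, $\psi$, $u$ and $\kappa=c\beta_2$ correspond to $(c,H)$, and let $Z_n$, $\psi_n$, $u_n$ and $\kappa_n$ correspond to $(c_n,\hat H_n)$.

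We claim that

$$u_n(z_n)\to u(z)\quad\text{whenever } z_n\to z \text{ in }\mathbb C^+\cup\mathbb R. \tag{13}$$

Since $\psi_n(u_n(z_n))\le1$, the Cauchy–Schwarz inequality bounds $u_n(z_n)-z_n$. Let $w$ be a limit point of $u_n(z_n)$ and let $\varepsilon>0$. The functions $\psi_n$ decrease along upward vertical lines, so $\psi(w+i\varepsilon/2)\le1$ and hence $\psi(w+i\varepsilon)<1$. The Lipschitz bound (3) gives $|Z(w+i\varepsilon)-z|\le2\varepsilon$. By Lemma 1, $w+i\varepsilon=u(Z(w+i\varepsilon))\to u(z)$ as $\varepsilon\to0$. This proves (13).

In particular $\mu_n\to F_{c,H}$, and this limit is carried by $[\lambda-1,\lambda]$. The function $u$ maps $[\lambda,\infty)$ increasingly onto $[u_*,\infty)$, where $u_*=u(\lambda)\ge0$. By Fatou's lemma, $\psi\le1$ on this half-line, which forces $H((u_*,\infty))=0$. If $u_*=0$, then $H=\delta_0$ and $u(z)=z$, contradicting $\lambda\ge1$. Thus $u_*>0$, and $Z(u_*)=\lambda$.

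Put $s=t/(u_*-t)$, so that $c\int s^2\,dH\le1$. For $v>0$, both $s^2/(1+s)^2$ and $s^2/\{v+(1+v)s\}$ are increasing concave functions of $s^2$. Jensen's inequality gives

$$\kappa=u_*^2\,c\int\frac{s^2}{(1+s)^2}\,dH\le\frac{c\,u_*^2}{(1+\sqrt c)^2}.$$

Applying (5) to $\mu_n$ and passing to the limit, we obtain in the same way

$$\begin{aligned}1\le Z(u_*)-Z(-vu_*)&=u_*(1+v)\Big\{1+c\int\frac{s^2\,dH}{v+(1+v)s}\Big\}\\&\le u_*(1+v)\Big\{1+\frac1{v+(1+v)/\sqrt c}\Big\}.\end{aligned}$$

For $c\le1$, let $v\to0$ to get $1/u_*\le1+\sqrt c$. For $c>1$, take $v=(\sqrt c-1)/(\sqrt c+1)$ to get $1/u_*\le4\sqrt c/(1+\sqrt c)$. In both cases,

$$\frac{\pi^2\kappa^{1/4}}{4u_*^2}\le\tau(c). \tag{14}$$

*Step 3: the limit at the edge.* Let $\rho_n$ be the image of $\eta^{-3/2}\mu_n^\circ$ under $x\mapsto y$, and put

$$\Phi_{n,d}(e)=\int_{y>e}\frac{\{1+\eta(y-e)/d\}^{3/2}}{(y-e)^{1/2}}\,d\rho_n(y).$$

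Proposition 1 becomes

$$\Phi_{n,d}(e)-\Phi_{n,d}(e')\le d^{-3/2}(\kappa_n+3d^2/16)(e'-e),\qquad e<e'. \tag{15}$$

Let $Y_n=\int_{y\le1}(1+|y|)^{-2}d\rho_n$. By (11) and (12), $\int_{y>1}y^3\,d\rho_n\le CY_n$. In (15), take $d=1$ and $e=-2s$ with $s\ge1$, and average over $e'\in[R,2R]$ with $R\ge1$. This gives

$$(3s)^{-1/2}\rho_n([-s,1])\le\Phi_{n,1}(-2s)\le C(s+R+R^{-1/2}Y_n).$$

Summing over dyadic values of $s$, we find $Y_n\le C(R+R^{-1/2}Y_n)$. A large fixed $R$ yields $Y_n\le C$. Therefore

$$\rho_n([-s,1])\le Cs^{3/2}\quad(s\ge1),\qquad \int_{y>1}y^3\,d\rho_n\le C. \tag{16}$$

We may assume that $\rho_n$ converges vaguely to a measure $\rho$. By (16), $\Phi_{n,d}$ converges in the sense of distributions to

$$\Phi_\infty(e)=\int_{y>e}(y-e)^{-1/2}\,d\rho(y).$$

The infimum of $d^{-3/2}(\kappa+3d^2/16)$ over $d>0$ is $\kappa^{1/4}/2$. Hence, after a change on a null set,

$$\Phi_\infty(e)+\tfrac12\kappa^{1/4}e\quad\text{is non-decreasing.} \tag{17}$$

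Now multiply the first inequality in (12) by $\eta^{-3/2}$, and fix a small $\delta>0$. The region $x<\lambda_1-\delta$ contributes $O(\eta^{1/2})$ by (11). The region $x>\lambda_1+\delta$ contributes at most zero. In between, $d\mu_n=|u_n|^{-2}d\mu_n^\circ$, and (13) shows that $|u_n|^{-2}$ is uniformly close to $u_*^{-2}$ when $\delta$ is small and $n$ is large.

By (11) and (16), the integral of the positive part of $f_k$ against $\rho_n$ converges. Fatou's lemma applies to the negative part. Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$\frac{8\tau}{\pi^3}=\lim\frac1{n\eta^{3/2}}\le\frac1{u_*^2}\int f\,d\rho. \tag{18}$$

*Step 4: an Abel transform.* Put

$$h(e)=\int_{-\infty}^ef(y)(e-y)^{-1/2}\,dy.$$

The functions $f(1-t^2)$ and $t^2f(1-t^2)$ are $O(t^{-2})$ on $\mathbb R$ and have exponential type $2\pi$. By Poisson summation, their integrals equal their sums over the integers. Since $f(1)=-2$, $f(0)=1$ and $f(1-j^2)=0$ for $j\ge2$,

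$$h(1)=\int_{\mathbb R}f(1-t^2)\,dt=0,\qquad \int_{-\infty}^1h(e)\,de=2\int_{\mathbb R}t^2f(1-t^2)\,dt=4.$$

The positive part of $f$ is supported in $(-\infty,2/3]$, and its negative part $\max(-f,0)$ is non-decreasing. Thus $h$ is non-negative on $(-\infty,2/3]$ and decreasing on $[2/3,\infty)$. As $h(1)=0$, we have $h\ge0$ on $(-\infty,1]$. Abel inversion gives

$$\pi f(y)=\int_{-\infty}^yh'(e)(y-e)^{-1/2}\,de\le\int_{-\infty}^{\min(y,1)}h'(e)(y-e)^{-1/2}\,de.$$

At $-\infty$ we have $f=O(|y|^{-2})$ and $f'=O(|y|^{-5/2})$. Hence $h=O(|e|^{-3/2})$ and $h'=O(|e|^{-9/4})$. For the last bound, split $h'(e)=\int_0^\infty f'(e-s)s^{-1/2}ds$ at $s=|e|^{1/2}$ and integrate the outer piece by parts. Also $\Phi_\infty(e)=O(|e|)$ at $-\infty$, by (17). Fubini's theorem and integration by parts are therefore justified, and (17) gives

$$\pi\int f\,d\rho\le\int_{-\infty}^1h'\,\Phi_\infty\,de=-\int_{-\infty}^1h\,d\Phi_\infty\le\frac{\kappa^{1/4}}2\int_{-\infty}^1h\,de=2\kappa^{1/4}.$$

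Together with (18) and (14), this yields $\tau\le\pi^2\kappa^{1/4}/(4u_*^2)\le\tau(c)$. □

### 3.3. Proof of Theorem 1: the lower bound

Suppose first that $c\ne1$. For small $\varepsilon>0$, take

$$H=(1-2\varepsilon)\delta_1+\varepsilon\delta_\varepsilon+\varepsilon\,\mathrm{Uniform}[\varepsilon,1].$$

Since $\psi=\infty$ on $[\varepsilon,1]$, the set $\{\psi=1\}$ is a single closed curve surrounding this interval. It meets the real axis at points $u_-<\varepsilon$ and $u_+>1$, where $Z'=0$ and $Z''\ne0$. At its other points $\Re Z'>0$. It avoids the origin, because $\psi(0)=c$.

Put $x_\pm=Z(u_\pm)$. By Lemma 1, $u$ continues analytically across $(x_-,x_+)$, where $\Im u>0$. Near each endpoint, it is an analytic function of $(z-x_\pm)^{1/2}$. Apart from the atom $(1-c)_+\delta_0$, the measure $F_{c,H}$ thus has a density equal to $\{(x-x_-)(x_+-x)\}^{1/2}$ times a positive analytic function on $[x_-,x_+]$. At the endpoints this density is asymptotic to $A_\pm|x-x_\pm|^{1/2}$, where

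$$A_\pm=\pi^{-1}u_\pm^{-2}\,|Z''(u_\pm)/2|^{-1/2}.$$

By the implicit function theorem, these objects depend analytically on $c$.

After an affine change of variable, Proposition 2 applies to the continuous part of $F_{c_n,H}$, with $M_n=\min(n,p)$. Its condition reads

$$\limsup\frac{k^3}n<\frac{\pi^3}4\,(x_+-x_-)^{3/2}\min(A_-,A_+). \tag{19}$$

Choose a data matrix for which the resulting nodes are the non-zero eigenvalues of $\mathbf S_n$. Then $\hat\beta_0,\dots,\hat\beta_{2k-1}$ are the moments of $H$. Since $H$ has infinite support, the order $k$ is admissible.

Now let $\varepsilon\to0$. Then $x_+\to(1+\sqrt c)^2$ and $A_+\to c^{1/4}/\{\pi(1+\sqrt c)^2\}$.

If $c>1$, then $u_-\to1-\sqrt c<0$, so that $x_-\to(1-\sqrt c)^2$ and $A_-\to c^{1/4}/\{\pi(1-\sqrt c)^2\}$. This limit exceeds that of $A_+$.

If $c<1$, then $0<u_-<\varepsilon$, and $0<x_-<\varepsilon$ because $Z(0)=0$ and $0<Z'<1$ on $(0,u_-)$. The equation $\psi(u_-)=1$ gives

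$$|Z''(u_-)/2|\le(\varepsilon-u_-)^{-1}\le(c\varepsilon^3)^{-1/2},$$

so $A_-\to\infty$.

In both cases the right side of (19) tends to $\tau(c)$.

Finally, $K_{n,p}$ is non-decreasing in $p$. Indeed, appending a zero row to $\mathbf X$ leaves $\nu_n$ unchanged, and replaces the moments of $\hat H$ by those of $(p\hat H+\delta_0)/(p+1)$. The case $c=1$ follows from the case $c<1$ and the continuity of $\tau$. □

For the data just constructed, both Hankel matrices of Section 2 are positive definite, which is an open condition. Orders asymptotic to $\{\tau(c)n\}^{1/3}$ are therefore admissible with positive probability under every non-singular Gaussian model.

## 4. The probability that a larger order is admissible

We now work under Assumptions (a) and (b). Let $Z$ and $\psi$ correspond to the limiting pair $(c,H)$, and put

$$D=\{u\in\mathbb C:\psi(u)\ge1\}.$$

This compact set is symmetric about $\mathbb R$ and has connected complement. Its boundary is analytic except at finitely many real points, where $\psi$ has a non-degenerate saddle. The components of its interior are therefore Lipschitz domains, and each contains some $a_j$ by the maximum principle.

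Let $\omega$ be the equilibrium measure of $D$, let $\operatorname{cap}D$ be its logarithmic capacity, and let $g$ be its Green function with pole at infinity, extended by zero on $D$. Write $\|q\|_D=\max_D|q|$. Taking square roots in the closed upper half-plane, define

$$\mathcal I=\iint\log\left|\frac{\sqrt u-\overline{\sqrt v}}{\sqrt u-\sqrt v}\right|d\omega(u)\,d\omega(v)\in(0,\infty).$$

This is the Green energy of $\omega$ in $\mathbb C\setminus[0,\infty)$.

**Theorem 2.** *Under Assumptions (a) and (b), $\Pr(\hat K_n\ge k_0)\to1$, and the following hold.*

(i) *For each fixed $r\ge1$, $\Pr(\hat K_n\ge k_0+r)$ converges to a limit $\Pi_r>0$.*

(ii) *As $r\to\infty$, $r^{-2}\log\Pi_r\to-2\mathcal I$.*

*In particular, $\hat K_n-k_0$ converges in distribution to a finite random variable with unbounded support.*

Let $\hat L$ be the linear functional on polynomials with $\hat L(t^j)=\hat\beta_j$. The proof uses the following description of its fluctuations.

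**Proposition 3.** *The variables $p\{\hat L(q)-\int q\,dH_p\}$, indexed by real polynomials $q$, converge jointly in distribution to a Gaussian family $\xi(q)$. If $q$ vanishes at $a_1,\dots,a_{k_0}$ and has degree at most $d$, where $d\ge2$, then for every $\varepsilon>0$,*

$$|\mathrm E\,\xi(q)|\le C\|q\|_D,\qquad \frac{\|q\|_D}{C\log d}\le\{\operatorname{var}\xi(q)\}^{1/2}\le C_\varepsilon e^{\varepsilon d}\|q\|_D.$$

**Proof of Proposition 3.** By Bai & Silverstein (2004, theorem 1.1), the variables $n\int f\,d(\nu_n-F_{c_n,H_p})$, for real polynomials $f$, are jointly asymptotically Gaussian. Written in the variable $u$, the limiting mean and variance are

$$\frac1{4\pi i}\oint f(Z(u))\frac{Z''(u)}{Z'(u)}\,du,\qquad -\frac1{2\pi^2}\oint\!\!\oint\frac{f(Z(u_1))f(Z(u_2))}{(u_1-u_2)^2}\,du_1\,du_2, \tag{20}$$

where the contours are large nested circles.

Write $f\circ Z=q+s$, where $q$ is a polynomial and $s$ is rational with $s(\infty)=0$. The map $f\mapsto q$ is triangular, and hence bijective. If $f_1'=f$, then

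$$\int f\,dF_{c,H}=\frac1{2\pi i}\oint f_1(Z(u))\,\frac{du}{u^2}.$$

A perturbation $\dot H$ of mass zero changes $Z(u)$ by $cu^2\int(u-t)^{-1}d\dot H(t)$. To first order, it therefore changes $\int f\,dF_{c,H}$ by $c\int q\,d\dot H$. The delta method gives the stated convergence, with $\xi(q)$ having the mean and variance (20).

Since $sZ''/Z'=O(u^{-4})$, we may replace $f\circ Z$ by $q$ in the mean. The rational function $Z'$ has $2k_0$ zeros and $2k_0$ poles, all in $D$ by (3). Hence $|\mathrm E\,\xi(q)|\le2k_0\|q\|_D$.

In the variance, integrate first over the outer circle, and then shrink the inner circle to $\partial D$. This gives

$$\operatorname{var}\xi(q)=\frac1{\pi i}\oint_{\partial D}f(Z(u))\,q'(u)\,du=\frac1\pi\,\Im\oint_{\partial D}s\,dq. \tag{21}$$

For $x\in Z(\partial D)$, inequality (3) shows that $Z-x$ has no zero outside $D$. Deforming a large circle, we get

$$f(x)=\frac1{2\pi i}\oint_{\{g=\varepsilon/2\}}\frac{q(u)Z'(u)}{Z(u)-x}\,du.$$

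The Bernstein–Walsh inequality $|q|\le e^{dg}\|q\|_D$ and Cauchy's formula now bound both $|f\circ Z|$ and $|q'|$ on $\partial D$ by $C_\varepsilon e^{\varepsilon d/2}\|q\|_D$. This proves the upper bound on the variance.

On $\partial D$ we have $\Im Z=(1-\psi)\Im u=0$, so that $\Im s=-\Im q$. By (21) and Green's formula,

$$\pi\operatorname{var}\xi(q)=-\oint_{\partial D}(\Im q\;d\Re q+\Re s\;d\Im s)=\int_D|q'|^2+\int_{\mathbb C\setminus D}|s'|^2,$$

where the last two integrals are with respect to area.

It remains to bound $\|q\|_D$ by $\|q'\|_{L^2(D)}$. Join a point of $D$ at which $|q|$ is maximal to an atom $a_j$. Since the interior components are Lipschitz domains, we can use a path of bounded length whose point at arc length $t$ is at distance at least $t/C$ from $\partial D$. At that point the mean value inequality gives $|q'|\le C\|q'\|_{L^2(D)}/t$. We also have Markov's inequality $\|q'\|_D\le Cd^2\|q\|_D$ (Pommerenke 1959).

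Integrate $q'$ along the path, using Markov's inequality on an initial segment of length a small multiple of $d^{-2}$. As $q(a_j)=0$,

$$\|q\|_D\le\tfrac12\|q\|_D+C(\log d)\,\|q'\|_{L^2(D)}.$$

The lower bound on the variance follows. □

**Proof of Theorem 2.** (i) Put $R(t)=\prod_{j\le k_0}(t-a_j)$, and let $\zeta(q)=\xi(R^2q)$ for real polynomials $q$ of degree less than $2r$. The zeros of $R$ are interior to $D$, so $\|R^2q\|_D$ is comparable to $\|q\|_D$. By Proposition 3, the norm $\sigma(q)=\{\operatorname{var}\zeta(q)\}^{1/2}$ satisfies

$$\frac{\|q\|_D}{C\log(2r)}\le\sigma(q)\le e^{o(r)}\|q\|_D. \tag{22}$$

In particular $\zeta$ has an everywhere positive density on $\mathbb R^{2r}$.

Consider the quadratic forms $\hat L(q^2)$ and $\hat L(tq^2)$ on polynomials of degree less than $k_0+r$. Write $q=q_0+Rq_1$, with $\deg q_0<k_0$ and $\deg q_1<r$. The blocks corresponding to $q_0$ converge to positive definite matrices, which proves that $\Pr(\hat K_n\ge k_0)\to1$. The off-diagonal blocks are $O_P(1/p)$, since $R$ vanishes on the support of $H_p$.

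Hence $p$ times the two Schur complements converge jointly to the forms $\zeta(q_1^2)$ and $\zeta(tq_1^2)$, which are almost surely non-singular. So $\Pi_r$ exists, and is the probability that both limiting forms are positive definite. Equivalently, it is the probability that

$$\zeta=\sum_{j=1}^r t_j\delta_{x_j}\quad\text{for some } t_j>0 \text{ and distinct } x_j>0. \tag{23}$$

Such functionals form a non-empty open set, so $\Pi_r>0$.

(ii) Let $\|\cdot\|_*$ be the norm dual to $\sigma$, and let $\Gamma$ be the covariance matrix of $(\zeta(t^j))_{0\le j<2r}$. By Proposition 3 and (22), $\|\mathrm E\zeta\|_*=O(\log r)$.

The Jacobian of the parametrization (23) is a confluent Vandermonde determinant. Its modulus is $\Delta(x)^4\prod_jt_j$, where $\Delta(x)=\prod_{i<j}|x_i-x_j|$. Therefore

$$\Pi_r=\frac1{r!\,(2\pi)^r(\det\Gamma)^{1/2}}\int_{(0,\infty)^{2r}}\Delta(x)^4\exp\Big\{-\frac12\Big\|\sum_jt_j\delta_{x_j}-\mathrm E\zeta\Big\|_*^2\Big\}\prod_jt_j\,dt_j\,dx_j. \tag{24}$$

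By Gram–Schmidt orthogonalization, $\det\Gamma$ is the product over $j<2r$ of the minimum of $\sigma(q)^2$ over monic polynomials of degree $j$. The minimum of $\|q\|_D$ over these polynomials is $(\operatorname{cap}D)^je^{o(j)}$ (Ransford 1995, section 5.5). By (22),

$$(\det\Gamma)^{1/2}=(\operatorname{cap}D)^{2r^2}e^{o(r^2)}.$$

For a lower bound, (22) and the Bernstein–Walsh inequality give $\|\delta_x\|_*\le C(\log r)e^{(2r-1)g(x)}$. Restrict (24) to the region

$$t_j\le r^{-2}e^{-(2r-1)g(x_j)},\qquad j=1,\dots,r.$$

There the exponential factor in (24) is at least $e^{-C\log^2r}$.

For an upper bound, fix $\varepsilon>0$. Since $\|\zeta-\mathrm E\zeta\|_*^2$ has a $\chi^2_{2r}$ distribution, the event $\|\zeta\|_*>e^{\varepsilon r}$ is negligible on the scale $e^{-Cr^2}$. For large $r$ and every $x\ge0$, there is a real polynomial $q$ with

$$\deg q<r,\qquad\|q\|_D\le1,\qquad |q(x)|\ge e^{(r-1)g(x)-\varepsilon r}.$$

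If $g(x)\le\varepsilon$, take $q=1$. Otherwise take a normalized Fekete polynomial (Ransford 1995, section 5.5), rotate it to be positive at $x$, and keep the real parts of its coefficients. Apply (23) to $(1+t)q(t)^2$ with $x=x_j$, and note that $1+x$ is comparable to $e^{g(x)}$. If $\|\zeta\|_*\le e^{\varepsilon r}$, positivity of the weights gives

$$t_j\le e^{5\varepsilon r}e^{-(2r-1)g(x_j)}.$$

Integrating out the $t_j$ in both bounds, we obtain

$$\Pi_r=e^{o(r^2)}\int_{(0,\infty)^r}\exp\Big\{-2\sum_{i\ne j}U(x_i,x_j)\Big\}\prod_je^{-2g(x_j)}\,dx_j, \tag{25}$$

where $U(x,y)=g(x)+g(y)-\log(|x-y|/\operatorname{cap}D)$.

The rest is the usual argument for a logarithmic gas (Ben Arous & Guionnet 1997). The measure $e^{-2g(x)}dx$ is finite, and $U$ extends to a lower semicontinuous kernel on $[0,\infty]^2$. Let $\mathcal I'$ be the minimum of $\iint U\,d\mu\,d\mu$ over distributions $\mu$ on $[0,\infty]$. By compactness and lower semicontinuity, $\sum_{i\ne j}U(x_i,x_j)\ge(\mathcal I'-o(1))r^2$ uniformly. This bounds (25) from above.

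For the converse, apply Jensen's inequality with the $x_j$ drawn independently from a bounded, compactly supported density. Truncation and smoothing show that the energies of such densities approach $\mathcal I'$. Thus $r^{-2}\log\Pi_r\to-2\mathcal I'$.

Finally, $g(x)=\int\log|x-u|\,d\omega(u)-\log\operatorname{cap}D$. Hence $\iint U\,d\mu\,d\mu$ is the logarithmic energy of $\mu-\omega$. This energy is minimized by the balayage of $\omega$ onto $[0,\infty]$, and the minimum is the Green energy of $\omega$ in the complement (Landkof 1972). The unboundedness of the half-line is harmless, because the energy of a measure of total mass zero is Möbius invariant. Hence $\mathcal I'=\mathcal I$. □

**Example.** Let $\Sigma_p=\mathbf I_p$. Then $D$ is the disc with centre 1 and radius $\sqrt c$, and $\omega$ is uniform on its boundary. As $c\to0$, the two half-circles cease to interact. On each of them, the kernel defining $\mathcal I$ tends to $2\sum_{j\ge1}j^{-1}\sin j\alpha\,\sin j\alpha'$, in terms of the angles $\alpha,\alpha'\in(0,\pi)$. Therefore

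$$2\mathcal I\to\frac8{\pi^2}\sum_{j\text{ odd}}\frac1{j^3}=\frac7{\pi^2}\sum_{j\ge1}\frac1{j^3}\approx0.853.$$

## 5. Concluding remarks

When $p/n\to c\in(0,\infty)$, no data set admits a moment estimator with more than $(1+o(1))\{\tau(c)n\}^{1/3}$ atoms, and this bound is attained. For the dimensions $n=500$ and $p=100$ used by Bai, Chen & Yao (2010), the asymptotic formula gives about 11 atoms, against the 50 suggested by counting equations. Theorem 1 does not quantify the error at a given $n$.

For real Gaussian data with a PSD of finite order, the number of admissible orders is bounded in probability, however fast the search range $J_n$ grows. Existence alone does not identify the true order, since each larger order is admissible with positive limiting probability. In Theorem 2, $n$ tends to infinity before $r$ does. We have not determined the probability of admissibility when $r$ grows like a power of $n$, up to the bound of Theorem 1.

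## References

BAI, Z.D., CHEN, J. & YAO, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* **52**, 423–437.

BAI, Z.D. & SILVERSTEIN, J.W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

BEN AROUS, G. & GUIONNET, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* **108**, 517–542.

BERNSTEIN, S.N. (1937). On quadrature formulas with positive coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* **1**, 479–503.

BEURLING, A. (1989). *Collected Works, Vol. 2: Harmonic Analysis*. Boston: Birkhäuser.

BIANE, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46**, 705–718.

BONDARENKO, A., RADCHENKO, D. & VIAZOVSKA, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* **178**, 443–452.

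CHEN, J., DELYON, B. & YAO, J. (2011). On a model selection problem from high-dimensional sample covariance matrices. *J. Multivariate Anal.* **102**, 1388–1398.

DEITMAR, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

EL KAROUI, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* **36**, 2757–2790.

GILBOA, S. & PELED, R. (2017). Chebyshev-type quadratures for doubling weights. *Constr. Approx.* **45**, 193–216.

KANE, D.M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* **367**, 6387–6414.

KARLIN, S. & STUDDEN, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

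KUIJLAARS, A.B.J. (1995). Chebyshev-type quadrature for Jacobi weight functions. *J. Comput. Appl. Math.* **57**, 171–180.

LANDKOF, N.S. (1972). *Foundations of Modern Potential Theory*. Berlin: Springer.

LI, W. & YAO, J. (2014). A local moment estimator of the spectrum of a large dimensional covariance matrix. *Statist. Sinica* **24**, 919–936.

LINDSAY, B.G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

POMMERENKE, C. (1959). On the derivative of a polynomial. *Michigan Math. J.* **6**, 373–375.

QIN, Y. & LI, W. (2016). Testing the order of a population spectral distribution for high-dimensional data. *Comput. Statist. Data Anal.* **95**, 75–82.

RAJ RAO, N., MINGO, J.A., SPEICHER, R. & EDELMAN, A. (2008). Statistical eigen-inference from large Wishart matrices. *Ann. Statist.* **36**, 2850–2885.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

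SILVERSTEIN, J.W. & CHOI, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**, 295–309.
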